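# Oracles and minimal penalties for β-mixing data without any mixing rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether dependence can make the variance term of a projection density estimator smaller than it is for independent data. For β-mixing data it cannot, however slowly the coefficients decrease, once the dimension of the model is at least of order $\ln n$. The bound holds in probability with leading constant 1, and the order $\ln n$ is exact. We deduce lower bounds on the loss of the oracle and on the minimal penalty. The conclusion is false for ρ-mixing and for τ-mixing data.

**Key words:** Density estimation, absolute regularity, oracle, minimal penalty, block resampling.

**2020 Mathematics Subject Classification:** 62G07, 62G09, 60G10.

## 1 Introduction

Most of the theory of density estimation under mixing shows that dependence does little harm. Viennet [Vie97] proved that the variance of projection estimators keeps its usual order when the β-mixing coefficients are summable, and Comte & Merlevède [CM02] built adaptive estimators by penalization. Lerasle [Ler09], [Ler11] obtained oracle inequalities with leading constant tending to 1. He also extended to mixing data the slope heuristic of Birgé & Massart [BM07] and Arlot & Massart [AM09].

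Results of this precision also require the variance not to be too small. In [Ler09], this is assumed: conditions $[M_4]$ and **[T4]** state that the complexity of a model is at least proportional to its dimension. Such a condition has real content, since stratified samples do reduce the variance of density estimators [BLOP21]. We determine when a mixing sequence can violate it.

### 1.1 Least-squares estimators

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary sequence with values in an interval $\mathbb X$ and with bounded marginal density $s$. We observe $X_1,\dots,X_n$. Let $(S_m)_{m\ge1}$ be closed subspaces of $L^2(\mathbb X)$, with orthonormal bases $(\psi_\lambda)_{\lambda\in\Lambda_m}$. The least-squares estimator on $S_m$ is

$$\hat s_m=\frac1n\sum_{i=1}^nK_m(X_i,\cdot),\qquad K_m(x,y)=\sum_{\lambda\in\Lambda_m}\psi_\lambda(x)\psi_\lambda(y).$$

If $s_m$ is the projection of $s$ onto $S_m$, its loss is

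$$\|s-\hat s_m\|^2=\|s-s_m\|^2+p(m),\qquad p(m)=\|\hat s_m-s_m\|^2 .$$

Only the variance term $p(m)$ is affected by dependence. For independent data and a regular histogram with $d$ bins, its mean is close to $d/n$.

### 1.2 Can dependence help?

Can a β-mixing sequence make $p(m)$ smaller than this, and so have a better oracle than an independent sample? We impose no rate on the mixing coefficients. The covariances need not be summable, and small negative correlations may accumulate over many time scales.

The answer depends on the dimension. If $d\ge c\ln n$ for some $c>0$, nothing can be gained, not even a constant factor. If $d=o(\ln n)$, the gain can be unbounded.

The usual coupling method replaces blocks by independent copies and pays one mixing coefficient per block, so it needs a rate. We proceed differently. Each block is hidden among independent decoys, and a second sample is drawn from the conditional law of the true blocks. The difference of the two samples is then also a difference of two sums of independent variables. We bound it from below by cutting the time axis at one point at a time. It is enough that most cuts behave well.

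Section 2 gives the definitions and assumptions. The results are stated in Section 3 and compared with earlier work in Section 4. Section 5 contains the proofs, and Section 6 is an appendix on a sequence of signs used in the counterexamples.

## 2 Framework

### 2.1 Block complexities

The complexity of $S_m$ for blocks of length $q$, denoted by $D_{A,m}$ in [Ler09], is

$$D_{q,m}=\frac1q\sum_{\lambda\in\Lambda_m}\mathrm{Var}\Big(\sum_{i=1}^q\psi_\lambda(X_i)\Big).$$

Thus $D_{n,m}=n\,\mathbb E\,p(m)$, and $D_{1,m}$ is the value that $D_{n,m}$ takes for independent data.

When $n=bq$, let $\hat s_m^{(k)}$ be the estimator built on the $k$-th block of $q$ consecutive observations. For exchangeable weights, the block-resampling estimator of $p(m)$ is (see [Ler09, Lemma 6.2])

$$p_W(m)=\frac1{b(b-1)}\sum_{k=1}^b\|\hat s_m^{(k)}-\hat s_m\|^2 .$$

We use all the observations, whereas [Ler09] keeps every other block. Some constants therefore differ by a factor 2.

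### 2.2 Measures of dependence

For random elements $U,V$, let $\beta(U,V)$ be the total variation distance between the law of $(U,V)$ and the product of its marginals. The means of a function bounded by $\Lambda$ under these two laws differ by at most $2\Lambda\beta(U,V)$. Let $\chi^2(U,V)$ be the chi-square divergence of the first law from the second, and let $\rho(U,V)$ be the maximal correlation. By the Cauchy–Schwarz inequality, $\beta\le\chi$ and $\rho\le\chi$.

The coefficients $\beta_k$ and $\rho_k$ are obtained with $U=(X_i)_{i\le0}$ and $V=(X_i)_{i\ge k}$. The coefficient of Dedecker & Prieur [DP05] is

$$\tau_k=\sup_{l\ge1}\ \sup_{k\le i_1<\dots<i_l}\frac1l\,\mathbb E\,\mathcal W\big(\mathcal L(X_{i_1},\dots,X_{i_l}\mid X_i,\,i\le0),\ \mathcal L(X_{i_1},\dots,X_{i_l})\big),$$

where $\mathcal W$ is the Kantorovich distance for the $\ell^1$ norm. In particular, $\tau_k\le\sup_{i\ge k}\mathbb E|X_i-\tilde X_i|$ for every copy $\tilde X$ of the sequence that is independent of $(X_i)_{i\le0}$. The sequence is β-, ρ- or τ-mixing when the corresponding coefficients tend to 0.

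### 2.3 Main assumptions

Let $(d_m)$ be a positive sequence increasing to infinity, which we call the dimension.

**[K1]** *There is $\kappa\ge1$ such that $d_m/\kappa\le K_m(x,x)\le\kappa d_m$ for all $m$ and all $x\in\mathbb X$.*

**[K2]** *For all $x\ne y$ in $\mathbb X$, $K_m(x,y)/d_m\to0$ as $m\to\infty$.*

These conditions concern the models only. They hold for regular histograms, regular piecewise polynomials of fixed degree and trigonometric spaces on $[0,1)$. They also hold, with $d_m=2^m$, for multiresolution spaces generated by a continuous compactly supported scaling function. We index regular histograms by their number of bins $d$, so that $D_{1,d}=d-\|s_d\|^2$.

## 3 Main results

### 3.1 The variance term

**Theorem 3.1** *Assume that $(X_i)$ is β-mixing and that* **[K1]**, **[K2]** *hold. For all $c>0$, $\epsilon\in(0,1)$ and $q\ge1$,*

$$\lim_{n\to\infty}\ \sup_{m:\,d_m\ge c\ln n}\ \sup_{t\in L^2}\ \mathbb P\Big(\|\hat s_m-t\|^2\le(1-\epsilon)\frac{D_{q,m}}n\Big)=0 .$$

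The next theorem shows that the condition on the dimension cannot be weakened.

**Theorem 3.2** *Let $s$ be a bounded density on $[0,1)$ and consider regular histograms with $d(n)\to\infty$ bins. The following statements are equivalent.*

*(a) $\liminf_n d(n)/\ln n>0$.*

*(b) Every stationary β-mixing sequence with density $s$ satisfies $\liminf_nD_{n,d(n)}/d(n)\ge1$.*

*(c) Every stationary β-mixing sequence with density $s$ satisfies $\liminf_nD_{n,d(n)}/d(n)>0$.*

**Comments:**

- With $q=1$ and $t=s_m$, Theorem 3.1 says that $p(m)$ is asymptotically at least its mean under independence. Independent data show that the constant 1 is optimal.
- Larger values of $q$ improve the bound when observations are repeated. For histograms and trigonometric spaces, $D_{q,m}/d_m\to\sum_{|k|<q}(1-|k|/q)\,\mathbb P(X_k=X_0)$. Hence $np(m)/d_m$ is asymptotically at least $\sum_{k\in\mathbb Z}\mathbb P(X_k=X_0)$, whether this sum is finite or not.
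- Replace $n$ by a block length $q_n\le n$ tending to infinity, and take expectations. This gives $D_{q_n,m}\ge(1-o(1))D_{1,m}$ uniformly over $d_m\ge c\ln n$. On these models, $[M_4]$ holds automatically for large $n$.
- Theorem 3.1 is a case of Proposition 5.1, on sums of Hilbert-valued variables. The first part of that proposition needs no condition like **[K2]**.

### 3.2 Oracles and the slope heuristic

In this subsection the assumptions of Theorem 3.1 are in force, and $c,\epsilon,q$ are fixed. The first consequence is that resampling with a fixed block length does not overestimate the variance term.

**Corollary 3.3** *As $n\to\infty$ along multiples of $q$,*

$$\sup_{m:\,d_m\ge c\ln n}\mathbb P\big(p_W(m)>(1+\epsilon)p(m)\big)\to0 .$$

**Corollary 3.4** *Assume that the models are nested, and let $R_{q,n}=\inf_m\{n\|s-s_m\|^2+D_{q,m}\}$. If $R_{q,n}\ge c\ln n$ for large $n$, then*

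$$\mathbb P\Big(\inf_{m\ge1}\|s-\hat s_m\|^2\ge(1-\epsilon)\frac{R_{q,n}}n\Big)\to1 .$$

**Corollary 3.5** *Assume that the models are nested, and let $m^*=m^*_n$ satisfy $d_{m^*}\ge c\ln n$. Let $0<\delta'<\delta<1$. Let* pen *be a nonnegative, possibly random, penalty such that*

$$\mathbb P\Big(\mathrm{pen}(m^*)\le(1-\delta)\frac{D_{q,m^*}}n\Big)\to1 .$$

*If $\hat m$ minimizes $-\|\hat s_m\|^2+\mathrm{pen}(m)$ over $m\le m^*$, then $\mathbb P(D_{q,\hat m}>\delta'D_{q,m^*})\to1$.*

**Comments:**

- $R_{1,n}/n$ is the smallest risk in the collection for independent data. By Corollary 3.4, no choice of model does better with β-mixing data, even a choice that uses $s$.
- Corollary 3.5 is the first point of the slope heuristic: a penalty that is too small selects a model whose complexity is of maximal order. It needs neither a mixing rate nor a condition on the bias.
- These results are one-sided and concern projection estimators. We do not claim oracle inequalities without a mixing rate.

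### 3.3 Other mixing conditions

Here $s$ is a bounded density on $[0,1)$ and the models are regular histograms.

**Theorem 3.6** *There is a stationary ρ-mixing sequence with density $s$ such that $D_{n,d(n)}/d(n)\to0$ whenever $d(n)\to\infty$ and $d(n)=O(n^{1-\epsilon})$ for some $\epsilon>0$.*

**Theorem 3.7** *Assume that $\inf s>0$ and let $1/2<a<1$. There are a stationary sequence with density $s$ and a constant $C$ such that $\tau_k\le Ck^{-a}$ and, for all $n\ge2$ and $d\ge1$,*

$$D_{n,d}\le C\Big(d^{\,2-1/a}+\frac{d^2\ln n}n\Big).$$

*If $s$ is also Lipschitz, then $\inf_d\mathbb E\|s-\hat s_d\|^2=O(n^{-2a/(4a-1)})$.*

**Comment:** Since ρ-mixing implies strong mixing, Theorem 3.1 fails under strong mixing too. Under τ-mixing even the exponent can improve, because $2a/(4a-1)>2/3$. In particular, the analogue of **[T4]** for histograms is not a consequence of τ-mixing.

## 4 Comparison with previous results

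**Density estimation.** The variance bounds of [Vie97], [DP05] and Dedecker & Merlevède [DM17] are upper bounds. When $\sum\beta_k<\infty$, dominated convergence in the covariance series gives the lower bound in expectation for any $d_m\to\infty$. That case is elementary, and the effect of repeated values is known from the study of the Metropolis–Hastings algorithm by Sköld & Roberts [SR03]. Exact asymptotics under long-range dependence are available for special classes, such as functions of Gaussian processes in Hall, Lahiri & Truong [HLT95]. We know of no published version of Theorem 3.1 or of the threshold in Theorem 3.2.

**Minimal penalties.** The closest result to Corollary 3.5 is [Ler09, Theorem 3.3]. Its error probability contains $\beta_q$ multiplied by the number of blocks, and its assumptions are checked using $[M_4]$. The published version [Ler11, Theorem 4.2] assumes $\beta_k=O(k^{-1-\theta})$ with $\theta>2$, a smallness condition on $\sum(k+1)\beta_k$, and an oracle risk at least of order $(\ln n)^8/n$. Corollary 3.5 removes these conditions for nested models satisfying **[K1]** and **[K2]**. Lerasle's results cover other collections and give explicit error probabilities, which ours do not.

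**Partial sums.** Bradley [Bra81] showed that unbounded variances of partial sums grow linearly when $\sum_k\rho_{2^k}<\infty$. This fails under β-mixing alone. By the Ibragimov–Solev criterion [IR78, Chapter IV], a Gaussian sequence is β-mixing when the logarithm of its spectral density belongs to the Sobolev space $H^{1/2}$, and such a density may tend to 0 at the origin. Theorem 3.1 shows that this cancellation cannot affect a positive proportion of $c\ln n$ directions at once.

**Borrowed ideas.** The Gaussian criterion suggested the coefficients in Lemma 6.1. Conditionally independent copies are a standard device in ergodic theory and Bayesian inference. Lemma 5.2 is in the spirit of the Calderón–Zygmund decomposition. The construction of Section 5.5 is a stationary relative of scrambled nets [Owe95] and rotor walks [HP10]. Faster density estimation from randomized quasi-Monte Carlo points, with no mixing constraint, is studied in [BLOP21].

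## 5 Proofs

### 5.1 Notation and main tool

We write $x_-=\max(-x,0)$, and $\mathbb H$ is a separable real Hilbert space. The constant $C$ may change from line to line. It is absolute in Sections 5.2, 5.3 and 6.

**Proposition 5.1** *Let $(X_i)$ be stationary and β-mixing. For $n$ in an infinite set of integers, let $\Phi_n:\mathbb X\to\mathbb H$ be measurable. Put $Y_i=\Phi_n(X_i)$ and $S=Y_1+\dots+Y_n$. Assume that, for some $c_0>0$ and all $t\in\mathbb H$,*

$$\|\Phi_n\|\le1,\qquad\mathbb EY_0=0,\qquad\mathbb E\langle Y_0,t\rangle^2\le v\|t\|^2,\quad\text{where } v=\frac{c_0}{\ln n}.$$

*(i) Fix $M>0$ and let*

$$V_n(\ell)=\mathbb E\Big[M\wedge\frac{\|Y_1+\dots+Y_\ell\|^2}{\ell}\Big],\qquad\Gamma=\liminf_{\ell\to\infty}\liminf_{n\to\infty}V_n(\ell).$$

*Then $\sup_t\mathbb P(\|S-t\|^2\le\gamma n)\to0$ whenever $0<\gamma<\Gamma$.*

*(ii) Fix $q\ge1$. Assume that $\mathbb E\langle Y_0,Y_k\rangle_-\to0$ for each $k$, and that $G_n=q^{-1}\mathbb E\|Y_1+\dots+Y_q\|^2$ satisfies $\liminf G_n>0$. Then $\sup_t\mathbb P(\|S-t\|^2\le(1-\epsilon)nG_n)\to0$ for every $\epsilon\in(0,1)$.*

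### 5.2 Technical lemmas

Let $\Delta_1,\dots,\Delta_N\in\mathbb H$. For integers $0\le u\le w\le N$ and $0\le c\le N$, define

$$\Theta(u,w)=\sum_{i\le u}\sum_{j>w}\frac{\langle\Delta_i,\Delta_j\rangle}{j-i},\qquad T(c)=\Theta(c,c),\qquad T^*(c)=\max_{u\le c\le w}|\Theta(u,w)|.$$

We view $c$ as a cut between the indices $c$ and $c+1$.

**Lemma 5.2** *For $\Lambda>0$, let $\mathcal G=\{c:T^*(c)\le\Lambda\}$, let $\mathcal B=\{0,\dots,N\}\setminus\mathcal G$, and let $\mathcal I=\{i:\ i-1\in\mathcal G,\ i\in\mathcal G\}$. Then*

$$\Big\|\sum_{i=1}^N\Delta_i\Big\|^2\ge\sum_{i\in\mathcal I}\|\Delta_i\|^2+2\sum_{c\in\mathcal G}T(c)-6\Lambda|\mathcal B| .$$

**Proof:** A pair $i<j$ is separated by exactly $j-i$ cuts. Hence

$$\Big\|\sum_i\Delta_i\Big\|^2=\sum_i\|\Delta_i\|^2+2\sum_cT(c).\tag{1}$$

The cuts $0$ and $N$ belong to $\mathcal G$. Let $a<b$ be consecutive elements of $\mathcal G$. For $a<c<b$, inclusion–exclusion gives

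$$T(c)=T^\circ(c)+\Theta(a,c)+\Theta(c,b)-\Theta(a,b),\qquad T^\circ(c)=\sum_{a<i\le c<j\le b}\frac{\langle\Delta_i,\Delta_j\rangle}{j-i}.$$

Each of the three terms $\Theta$ is bounded in absolute value by $T^*(a)$ or $T^*(b)$, so $T(c)\ge T^\circ(c)-3\Lambda$. Moreover, as in (1),

$$\sum_{a<i\le b}\|\Delta_i\|^2+2\sum_{a<c<b}T^\circ(c)=\Big\|\sum_{a<i\le b}\Delta_i\Big\|^2 .$$

Insert these relations in (1) and drop the nonnegative terms with $b>a+1$. ∎

**Lemma 5.3** *Let $\xi_1,\dots,\xi_N$ be independent, bounded, centered variables in $\mathbb H$, with $\mathbb E\langle\xi_i,\xi_j\rangle^2\le\sigma^2$ for $i\ne j$, where $\sigma>0$. Let $(\xi_i')$ have the same law as $(\xi_i)$, and put $\Delta_i=\xi_i-\xi_i'$. Assume that, for some $\eta\in(0,1]$ and all $c$,*

$$\beta\big((\xi_i,\xi_i')_{i\le c},(\xi_i,\xi_i')_{i>c}\big)\le\eta^4 .$$

*If $N\ge N_0(\eta)$, there are a random set $\mathcal I$ and a random variable $Z$ such that*

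$$\Big\|\sum_i\Delta_i\Big\|^2\ge\sum_{i\in\mathcal I}\|\Delta_i\|^2-Z,\qquad\max_i\mathbb P(i\notin\mathcal I)\le C\eta^2,\qquad\mathbb E|Z|\le C\eta\sigma N\sqrt{\ln N}.$$

**Proof:** Apply Lemma 5.2 with $\Lambda=\sigma\sqrt{\ln N}/\eta$, and let $Z=6\Lambda|\mathcal B|-2\sum_{c\in\mathcal G}T(c)$. The required bound on $Z$ is $\mathbb E|Z|\le C\eta^2\Lambda N$.

Let $\mathbb Q_c$ be the law under which the two sides of the cut $c$ are independent and keep their own laws. For $u\le c\le w$, $\Theta(u,w)$ is a signed sum of four forms

$$\theta(u,w)=\sum_{i\le u,\ j>w}\frac{\langle\zeta_i,\zeta_j\rangle}{j-i},$$

where $\zeta$ equals $\xi$ or $\xi'$ on each side of $c$. In all four cases, $\zeta$ has the law of $\xi$ under $\mathbb Q_c$, so the summands are centered and orthogonal. At most $k$ pairs with $j-i=k$ straddle $c$. Hence $\mathbb E_{\mathbb Q_c}\theta(c,c)^2\le\sigma^2\sum_{k<N}1/k$.

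Now $\max_w|\theta(u,w)|$ is a submartingale in $u$, and $\theta(c,w)$ is a martingale as $w$ decreases. Two applications of Doob's inequality give $\mathbb E_{\mathbb Q_c}T^*(c)^2\le C\sigma^2\ln N$. Therefore

$$\mathbb P(c\in\mathcal B)\le\eta^4+\mathbb Q_c(T^*(c)>\Lambda)\le C\eta^2.$$

This gives the bound on $\mathbb P(i\notin\mathcal I)$ and controls the first term of $Z$.

For the second term, let $h=\lceil\eta^4N\rceil$ and let $T_h(c)$ be the part of $T(c)$ with $j-i\le h$. Let $\bar T(c)$ be $T_h(c)$ clipped to $[-\Lambda,\Lambda]$. Then

$$|T(c)\mathbf 1_{c\in\mathcal G}-\bar T(c)|\le\Lambda\mathbf 1_{c\in\mathcal B}+(2\Lambda)\wedge|T(c)-T_h(c)| .$$

The norm of $T(c)-T_h(c)$ in $L^2(\mathbb Q_c)$ is at most $4\sigma\sqrt{\ln\eta^{-4}}$, which is at most $\eta^2\Lambda$ for large $N$. Thus the right side has mean at most $C\eta^2\Lambda$ under $\mathbb P$.

Under $\mathbb Q_c$, $T_h(c)$ is centered, and $|T_h(c)-\bar T(c)|\le T_h(c)^2/\Lambda$. Hence

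$$|\mathbb E\bar T(c)|\le2\eta^4\Lambda+C\sigma^2(\ln N)/\Lambda\le C\eta^2\Lambda .$$

Finally, $\bar T(c)$ depends only on the indices in $(c-h,c+h]$. Consequently $|\mathrm{Cov}(\bar T(c),\bar T(c'))|\le2\eta^4\Lambda^2$ when $|c-c'|\ge2h$, and

$$\mathrm{Var}\Big(\sum_c\bar T(c)\Big)\le C(Nh+\eta^4N^2)\Lambda^2\le C\eta^4\Lambda^2N^2.$$

These three estimates give $\mathbb E|\sum_{c\in\mathcal G}T(c)|\le C\eta^2\Lambda N$. ∎

**Lemma 5.4** *Let $P$ be the law of a pair $(W,J)$, where $J$ takes finitely many values. Let $P^{(2)}$ be the law of $(W,J,J')$, where $J$ and $J'$ are conditionally i.i.d. given $W$. For two such laws,*

$$d_{TV}(P^{(2)},Q^{(2)})\le3\,d_{TV}(P,Q).$$

*If $(W,J)$ splits into independent components $(W_k,J_k)$ under $Q$, then the triples $(W_k,J_k,J_k')$ are independent under $Q^{(2)}$.*

**Proof:** Let $f,g$ be densities of $P,Q$. The difference of the densities of $P^{(2)}$ and $Q^{(2)}$ is

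$$(f-g)(w,j)\,f(j'|w)+g(w,j)\big(f(j'|w)-g(j'|w)\big).$$

The first term has $L^1$ norm $\|f-g\|_1$. The absolute value of the second, summed over $j$, is

$$g(w)\,|f(j'|w)-g(j'|w)|\le|g(w)-f(w)|\,f(j'|w)+|f-g|(w,j').$$

So the second term has $L^1$ norm at most $2\|f-g\|_1$. The last assertion holds because the conditional law of $J$ factorizes. ∎

### 5.3 Proof of Proposition 5.1

We first prove (i). Fix $\gamma<\gamma'<\Gamma$ and integers $2\le r\le R$. We let $n\to\infty$, then $R\to\infty$, then $r\to\infty$. We write $o_*(1)$ for a deterministic quantity whose absolute value has iterated upper limit 0 in this order.

**Step 1: random gaps.** For each of the two lengths $k=r$ and $k=R$, divide the positive integers into windows of length $k^3$, and each window into $k^2$ slots of length $k$. Delete one uniformly chosen slot in each window. All choices are independent of each other and of the data.

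Let $\omega_i^{(k)}$ indicate that $i$ survives the deletions of length $k$. Its mean is $\pi_k=1-k^{-2}$. For vectors $y_i$ of norm at most 1, independence between windows gives

$$\mathbb E\Big\|\sum_{i\le n}(\omega_i^{(k)}-\pi_k)y_i\Big\|^2\le\lceil n/k^3\rceil k^2 .$$

Let $I$ be the set of indices $i\le n$ that survive both deletions. Put $S_I=\sum_{i\in I}Y_i$ and $\pi=\pi_r\pi_R\le1$. Two conditional applications of the last bound give $\mathbb E\|S_I-\pi S\|^2\le Cn/r$ for large $n$. Hence, uniformly in $t$,

$$\mathbb P(\|S-t\|^2\le\gamma n)\le\mathbb P(\|S_I-\pi t\|^2\le\gamma'n)+o_*(1).\tag{2}$$

From now on the deleted slots are fixed, and all estimates are uniform in their positions.

Call the maximal intervals $u$ of $I$ *runs*. A run has length $|u|\le2r^3$, and two runs are separated by at least $r$ deleted indices. For large $n$, there are at most $3n/r^3$ runs and $|I|\ge(1-3/r^2)n$.

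The deleted slots of length $R$ divide the runs into $N=\lceil n/R^3\rceil+1$ consecutive *groups*, some of which may be empty. A group contains at most $2R^3$ indices, and two groups are separated by at least $R$ indices.

**Step 2: decoys.** For each run $u$, let $A_u=(X_i)_{i\in u}$ and let $J_u$ be uniform on $\{1,\dots,r\}$. Form a list $W_u=(W_{u,1},\dots,W_{u,r})$ with $A_u$ in position $J_u$. Fill the other positions with $r-1$ *decoys*, each having the law of $A_u$. The positions and the decoys are mutually independent and independent of the data.

Let $W=(W_u)$ and $J=(J_u)$. Let $J'$ be a conditionally independent copy of $J$ given $W$, and put $A_u'=W_{u,J_u'}$. The triples $(W,J,J')$ and $(W,J',J)$ have the same law.

For a finite sequence $a$ of points, write $\Phi(a)$ for the sum of $\Phi_n$ over its entries. Then $S_I=\sum_u\Phi(A_u)$ and $S_I'=\sum_u\Phi(A_u')$ are conditionally i.i.d. given $W$. For a group $g$, let

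$$\xi_g=\sum_{u\in g}\sum_{k\ne J_u}\Phi(W_{u,k}),\qquad\xi_g'=\sum_{u\in g}\sum_{k\ne J_u'}\Phi(W_{u,k}).$$

The sum over a whole list does not depend on which entry is the true one. Therefore

$$\Delta_g=\xi_g-\xi_g'=\sum_{u\in g}\big(\Phi(A_u')-\Phi(A_u)\big),\qquad\sum_g\Delta_g=S_I'-S_I .\tag{3}$$

The variables $\xi_g$ involve only decoys, so they are independent and centered. Since $r\sum_{u\in g}|u|^2\le4r^4R^3$,

$$\mathbb E\|\xi_g\|^2\le4r^4R^3,\qquad\mathbb E\langle\xi_g,t\rangle^2\le4r^4R^3v\|t\|^2 .$$

We may thus take $\sigma=4r^4R^3\sqrt v$ in Lemma 5.3.

At a cut between groups, the law of $(W,J)$ is within $\beta_R$ of the product of the laws of its two sides. By Lemma 5.4, the law of $(W,J,J')$ is within $3\beta_R$ of a product law. It is therefore within $9\beta_R$ of the product of its own two marginals.

For large $R$, Lemma 5.3 applies with $\eta^4=9\beta_R+1/R$. As $v\ln N\le c_0$ for large $n$, we obtain

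$$\|S_I-S_I'\|^2\ge\sum_{g\in\mathcal I}\|\Delta_g\|^2-Z,\qquad\mathbb P(g\notin\mathcal I)\le C\eta^2,\qquad\mathbb E|Z|\le C\eta r^4\sqrt{c_0}\,n=n\,o_*(1).\tag{4}$$

We also need the two samples to differ on most runs. Fix $u$. The law of $(W,J)$ is within $2\beta_r$ of the law under which the runs before $u$, the run $u$ and the runs after $u$ form three independent components. Under that law, $J_u$ is uniform given $W$, because the entries of $W_u$ are i.i.d. Lemma 5.4 gives

$$\mathbb P(J_u=J_u')\le1/r+6\beta_r .\tag{5}$$

**Step 3: the two samples are far apart.** Define

$$\mathcal E_g=\sum_{u\in g,\ k\ne J_u}\ \ \sum_{u'\in g,\ (u',k')\ne(u,k)}|\langle\Phi(W_{u,k}),\Phi(W_{u',k'})\rangle|,$$

and define $\mathcal E_g'$ in the same way with $J'$. Each decoy is independent of the data and of the other decoys. So a term involving the runs $u,u'$ has mean at most $|u||u'|\sqrt v$. Consequently

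$$\mathbb E\sum_g(\mathcal E_g+\mathcal E_g')\le8Nr^2R^6\sqrt v=n\,o_*(1).\tag{6}$$

Only runs with $J_u\ne J_u'$ contribute to $\Delta_g$ in (3). In such a run, every position differs from $J_u$ or from $J_u'$. Expanding the square therefore gives

$$\|\Delta_g\|^2\ge\sum_{u\in g}\mathbf 1_{J_u\ne J_u'}\big(\|\Phi(A_u)\|^2+\|\Phi(A_u')\|^2\big)-\mathcal E_g-\mathcal E_g' .$$

Put $z_u=(M|u|)\wedge\|\Phi(A_u)\|^2$, define $z_u'$ in the same way from $A_u'$, and let $g(u)$ be the group of $u$. By (4),

$$\|S_I-S_I'\|^2\ge\sum_u(z_u+z_u')-2M\sum_u|u|\,\mathbf 1\{J_u=J_u'\text{ or }g(u)\notin\mathcal I\}-\sum_g(\mathcal E_g+\mathcal E_g')-Z .$$

By (4), (5) and (6), the last three terms have $L^1$ norm at most $n\,o_*(1)$.

Runs shorter than $r$ cover at most $3n/r^2$ indices. Hence

$$\mathbb E\sum_uz_u=\sum_u|u|V_n(|u|)\ge\Big(1-\frac6{r^2}\Big)n\min_{r\le\ell\le2r^3}V_n(\ell)\ge(\Gamma-o_*(1))\,n .$$

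Moreover $\mathrm{Var}(\sum_uz_u)\le M^2(2r^3n+2\beta_rn^2)=n^2o_*(1)$. The same bounds hold for $\sum_uz_u'$. We conclude that

$$\mathbb E\big(2\Gamma n-\|S_I-S_I'\|^2\big)_+\le n\,o_*(1).\tag{7}$$

**Step 4: back to one sample.** Let $F=\{\|S_I-t\|^2\le\gamma'n\}$ and $F'=\{\|S_I'-t\|^2\le\gamma'n\}$. Conditional independence gives $\mathbb P(F\cap F')\ge\mathbb P(F)^2$ and

$$\mathbb E\big[\langle S_I-t,S_I'-t\rangle\mathbf 1_{F\cap F'}\big]=\mathbb E\big\|\mathbb E[(S_I-t)\mathbf 1_F\mid W]\big\|^2\ge0 .$$

Together with (7), this yields

$$2\Gamma n\,\mathbb P(F\cap F')-n\,o_*(1)\le\mathbb E\big[\|S_I-S_I'\|^2\mathbf 1_{F\cap F'}\big]\le2\gamma'n\,\mathbb P(F\cap F').$$

Thus $\mathbb P(F)^2\le o_*(1)$, uniformly in $t$ and in the deleted slots. Now (i) follows from (2), whose left side does not depend on $r$ or $R$.

**Proof of (ii).** Since $G_n\le q$, it suffices to treat subsequences along which $G_n$ converges to some $G>0$. Let $w_k=(1-|k|/q)_+$, so that $\sum_kw_k=q$ and $G_n=\sum_kw_k\mathbb E\langle Y_0,Y_k\rangle$. For $\ell\ge q$, the variable $Q_\ell=\ell^{-1}\sum_{i,j\le\ell}w_{i-j}\langle Y_i,Y_j\rangle$ is at most $q$. As $0\le w_k\le1$,

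$$q\wedge\frac{\|Y_1+\dots+Y_\ell\|^2}\ell\ge Q_\ell-\frac1\ell\sum_{i,j\le\ell}\langle Y_i,Y_j\rangle_- .$$

Also $\mathbb EQ_\ell\ge G_n-q^2/\ell$. With $M=q$ we get $\Gamma\ge G$, and (i) applies. ∎

### 5.4 Proofs of Theorem 3.1 and its corollaries

**Proof of Theorem 3.1.** Let

$$\Psi_m(x)=\frac{K_m(x,\cdot)-s_m}{2\sqrt{\kappa d_m}} .$$

We have $\|K_m(x,\cdot)\|^2=K_m(x,x)\le\kappa d_m$ and $s_m=\mathbb EK_m(X_0,\cdot)$. So $\Psi_m(X_0)$ is centered, $\|\Psi_m\|\le1$, and

$$\mathbb E\langle\Psi_m(X_0),t\rangle^2\le\frac{\|s\|_\infty\|t\|^2}{4\kappa d_m} .$$

Furthermore,

$$4\kappa d_m\langle\Psi_m(x),\Psi_m(y)\rangle=K_m(x,y)-s_m(x)-s_m(y)+\|s_m\|^2,\qquad|s_m(x)|\le\|s\|\sqrt{\kappa d_m}.$$

By **[K2]**, $\langle\Psi_m(x),\Psi_m(y)\rangle\to0$ when $x\ne y$. It is nonnegative when $x=y$. Dominated convergence gives $\mathbb E\langle\Psi_m(X_0),\Psi_m(X_k)\rangle_-\to0$ for each $k$. In particular $D_{q,m}\ge D_{1,m}-o(d_m)$, and **[K1]** yields

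$$\frac{d_m}{2\kappa}\le D_{q,m}\le q\kappa d_m,\tag{8}$$

where the first inequality holds for large $m$.

Let $(m_n)$ be any sequence with $d_{m_n}\ge c\ln n$. Proposition 5.1(ii) applies to $\Phi_n=\Psi_{m_n}$, with $G_n=D_{q,m_n}/(4\kappa d_{m_n})$. Since $\hat s_{m_n}=s_{m_n}+2\sqrt{\kappa d_{m_n}}\,S/n$, the theorem follows. ∎

**Proof of Corollary 3.3.** We have

$$np_W(m)\le\frac q{b-1}\sum_{k=1}^b\|\hat s_m^{(k)}-s_m\|^2 .$$

The summands have mean $D_{q,m}/q$ and are bounded by $4\kappa d_m$. Their covariance at lag $j\ge1$ is at most $2(4\kappa d_m)^2\beta_j$. So the right side has mean $D_{q,m}\,b/(b-1)$ and variance $o(d_m^2)$, uniformly in $m$. We conclude with (8), Chebyshev's inequality and Theorem 3.1. ∎

**Proof of Corollary 3.4.** Write $R=R_{q,n}$. Both $D_{q,m}$ and $p(m)$ are nondecreasing in $m$. For $1\le j\le\lceil1/\epsilon\rceil$, let $m_j$ be the first model with $D_{q,m}\ge j\epsilon R$. By (8), $d_{m_j}\ge\epsilon c(\ln n)/(q\kappa)$.

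By Theorem 3.1, with probability tending to 1, $np(m_j)\ge(1-\epsilon)j\epsilon R$ for all these $j$. On this event, monotonicity gives $np(m)\ge(D_{q,m}\wedge R)-2\epsilon R$ for every $m$. Adding the bias, we get $n\|s-\hat s_m\|^2\ge(1-2\epsilon)R$ for every $m$. As $\epsilon$ is arbitrary, the result follows. ∎

**Proof of Corollary 3.5.** Let $m'<m^*$ be the last model with $D_{q,m'}\le\delta'D_{q,m^*}$. For those $n$ where none exists, there is nothing to prove. If $\hat m\le m'$, comparing the criteria at $\hat m$ and $m^*$ gives

$$\|\hat s_{m^*}-\hat s_{m'}\|^2\le\|\hat s_{m^*}\|^2-\|\hat s_{\hat m}\|^2\le\mathrm{pen}(m^*).\tag{9}$$

Let $\Phi_n$ be the projection of $\Psi_{m^*}$ onto the orthogonal complement of $S_{m'}$. It inherits the norm and variance bounds of $\Psi_{m^*}$, and

$$\langle\Phi_n(x),\Phi_n(y)\rangle=\langle\Psi_{m^*}(x),\Psi_{m^*}(y)\rangle-\frac{d_{m'}}{d_{m^*}}\langle\Psi_{m'}(x),\Psi_{m'}(y)\rangle .$$

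For $x\ne y$ this tends to 0, both along subsequences where $m'$ is bounded and along those where $m'\to\infty$. Also,

$$4\kappa d_{m^*}G_n=D_{q,m^*}-D_{q,m'}\ge(1-\delta')D_{q,m^*},$$

so $\liminf G_n>0$ by (8).

The center in Proposition 5.1(ii) is arbitrary. Hence $n\|\hat s_{m^*}-\hat s_{m'}\|^2>(1-\delta)D_{q,m^*}$ with probability tending to 1, and the probability of (9) tends to 0. ∎

### 5.5 A family of stationary sequences

The three counterexamples come from one construction. For each level $l\ge0$, let $\nu_l$ be the law of a stationary centered sequence of signs $(\varepsilon_i)$. Assume that, for all $k\ge1$,

$$\mathbb E(\varepsilon_1+\dots+\varepsilon_k)^2\le C_0(\delta_lk+k\wedge N_l),\tag{10}$$

with $0\le\delta_l\le1$ and $C_0$ independent of $l$. Write $\chi_l^2=\chi^2((\varepsilon_i)_{i\le0},(\varepsilon_i)_{i\ge1})$.

Let $1\ge\lambda_0\ge\lambda_1\ge\cdots$ be positive numbers tending to 0. Let $(H_i)_{i\in\mathbb Z}$ be i.i.d. nonnegative integers with $\mathbb P(H_i>l)=\lambda_l$. A new *$l$-epoch* starts at each time $i$ with $H_i>l$.

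We define digits $e_{i,l}\in\{-1,1\}$ by induction on $l$. Put two times in the same class if they lie in the same $l$-epoch and have the same digits at levels $0,\dots,l-1$. Each class has its own *tape*, an independent sequence with law $\nu_l$. Its members, in chronological order, receive the successive terms of the tape as their digits of level $l$. Finally, with $F$ the distribution function of $s$, set

$$U_i=\sum_{l\ge0}2^{-l-2}(1+e_{i,l}),\qquad X_i=F^{-1}(U_i).$$

The construction is stationary. Each digit is a fair sign given $H$ and all the digits of lower levels. Thus $U_i$ is uniform and $X_i$ has density $s$.

**Lemma 5.5** *(i) With $\gamma_l(n)=\delta_l+\min\{1,\,2^lN_l(n^{-1}+\lambda_l)\}$,*

$$\frac{D_{n,d}}d\le2C_0\|s\|_\infty^2\sum_{l\ge0}\min\Big(\frac{2^l}d,\frac d{2^l}\Big)\gamma_l(n).$$

*(ii) If $\inf s>0$, then $\tau_k\le(\inf s)^{-1}\sum_l2^{-l}(1-\lambda_l)^k$.*

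*(iii) The sequence is β-mixing if $\sum_l2^l\chi_l^2<\infty$, and ρ-mixing if $\chi_l\to0$.*

**Proof:** (i) Let $h_Q$ be the normalized Haar function of a dyadic interval $Q$ of length $2^{-l}$, so that $h_Q(U_i)=2^{l/2}e_{i,l}\mathbf 1_{U_i\in Q}$. The tapes are independent and centered, so the sums $\Sigma_Q=\sum_{i=1}^nh_Q(U_i)$ are centered and pairwise orthogonal.

On average, $Q$ is visited $n2^{-l}$ times, and at most $1+n\lambda_l$ epochs of level $l$ meet $\{1,\dots,n\}$. Applying (10) in each epoch, conditionally on $H$ and the lower levels, gives $\mathbb E\Sigma_Q^2\le C_0n\gamma_l(n)$.

A bin corresponds to an interval $B$ of values of $U_i$, with $|B|\le\|s\|_\infty/d$. At each level, $\mathbf 1_B$ has at most two nonzero Haar coefficients, whose squares are at most $\min(2^{-l},2^l|B|^2)$. The claim follows from $\|s\|_\infty\ge1$ and

$$D_{n,d}=\frac dn\sum_B\sum_Q\langle\mathbf 1_B,h_Q\rangle^2\,\mathbb E\Sigma_Q^2 .$$

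(ii) Build a second copy of the construction with the same $(H_i)_{i\ge1}$ and the same tapes for epochs starting at positive times. Draw everything else independently. This copy $\tilde U$ is independent of $(H_i,U_i)_{i\le0}$.

Let $L=\max_{1\le i\le k}H_i$. At a time where this maximum is reached, all levels below $L$ start a new epoch. So the two copies have the same digits of levels below $L$ at all times $i\ge k$. For these times,

$$\mathbb E|U_i-\tilde U_i|\le\mathbb E2^{-L}=\sum_l2^{-l-1}(1-\lambda_l)^k .$$

The function $F^{-1}$ is Lipschitz with constant $1/\inf s$, which gives (ii).

(iii) We use two classical facts, both recalled in [Bra05]. First, if the conditional law of $V$ given $U$ is almost surely within $\varphi$ of the law of $V$ in total variation, then $\rho(U,V)\le2\sqrt\varphi$. Second, by the Csáki–Fischer theorem, $\rho((U_k)_k,(V_k)_k)=\sup_k\rho(U_k,V_k)$ for independent pairs $(U_k,V_k)$.

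Fix $j\ge1$ and let $\mathsf C_i=(H_i,e_{i,0},\dots,e_{i,j-1})$. In the coupling of (ii), the two versions of $\mathsf C_{\ge k}$ agree on $\{L\ge j\}$. This event and the second copy are independent of $\mathsf C_{\le0}$. With $\varphi_k=(1-\lambda_{j-1})^k$, we get

$$\beta(\mathsf C_{\le0},\mathsf C_{\ge k})\le\varphi_k,\qquad\rho(\mathsf C_{\le0},\mathsf C_{\ge k})\le2\sqrt{\varphi_k}.$$

Now condition on the whole sequence $\mathsf C$. At level $l\ge j$, at most $2^l$ tapes belong to the epoch containing time 0. By stationarity of $\nu_l$, we may index them so that times $i\le0$ read them backwards from index 0, and times $i\ge1$ read them forwards from index 1.

Then $U_{\le0}$ is a function of their left halves and of the tapes of earlier epochs. Likewise, $U_{\ge1}$ is a function of their right halves and of the tapes of later epochs. The quantity $1+\chi^2$ is multiplicative over independent pairs. So, given $\mathsf C$, the coefficients β and ρ between $U_{\le0}$ and $U_{\ge1}$ are at most

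$$b_j=\Big(\exp\Big(\sum_{l\ge j}2^l\chi_l^2\Big)-1\Big)^{1/2}\qquad\text{and}\qquad r_j=\sup_{l\ge j}\chi_l .$$

By stationarity of the tapes and induction on the level, the conditional law of $U_{\le0}$ given $\mathsf C$ depends only on $\mathsf C_{\le0}$. In the same way, that of $U_{\ge k}$ depends only on $\mathsf C_{\ge k}$.

The triangle inequality now gives $\beta_k\le b_j+\varphi_k$. Splitting a covariance by conditioning on $\mathsf C$ gives $\rho_k\le r_j+2\sqrt{\varphi_k}$. Let $k\to\infty$, then $j\to\infty$. ∎

### 5.6 Proofs of Theorems 3.2, 3.6 and 3.7

Independent signs satisfy (10) with $\delta_l=N_l=1$, and have $\chi_l=0$. Note also that $\gamma_l(n)\le2$ in all cases.

**Proof of Theorem 3.2.** Theorem 3.1 with $q=1$ shows that (a) implies (b), and (b) clearly implies (c).

Assume that (a) fails. Choose increasing integers $(n_k)_{k\ge2}$ such that $d(n_k)\le16^{-k}\ln n_k$ and such that the ranges

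$$\mathcal R_k=\{l\ge0:\ |l-\lfloor\log_2d(n_k)\rfloor|\le k\}$$

are disjoint and in increasing order.

For $l\in\mathcal R_k$, take $\lambda_l=1/n_k$, and let $\nu_l$ be given by Lemma 6.1 with $\delta=2^{-k}$ and $N=\lceil\sqrt{n_k}\rceil$. This is allowed because $\delta^2\ln N\ge4^k/2\ge8$. At the other levels, use independent signs and complete $(\lambda_l)$ into a nonincreasing sequence. Then

$$\sum_l2^l\chi_l^2\le\sum_k2^{k+1}d(n_k)\,\frac{8\cdot2^k}{\ln n_k}\le16\sum_k4^{-k}<\infty,$$

so the sequence is β-mixing.

For $l\in\mathcal R_k$ we have $2^l\le\ln n_k$, hence $\gamma_l(n_k)\le2^{-k}+4n_k^{-1/2}\ln n_k$. The levels outside $\mathcal R_k$ contribute $O(2^{-k})$ to the bound of Lemma 5.5(i). Thus $D_{n_k,d(n_k)}/d(n_k)\to0$, and (c) fails. ∎

**Proof of Theorem 3.6.** Take $\lambda_l=4^{-l}$. For all large $l$, use Lemma 6.1 with $\delta_l=l^{-1/5}$ and $N_l=\lceil e^{\sqrt l}\rceil$. Use independent signs at the remaining levels. Then $\chi_l^2\le4l^{-3/10}$ for large $l$, so the sequence is ρ-mixing.

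For a fixed integer $i$ and $l=\lfloor\log_2d(n)\rfloor+i$,

$$\gamma_l(n)\le\delta_l+\frac{2^lN_l}n+2^{-l}N_l\to0 .$$

Dominated convergence in Lemma 5.5(i) concludes the proof. ∎

**Proof of Theorem 3.7.** Take $\lambda_l=2^{-l/a}$. At every level, use the alternating tape $\varepsilon_i=(-1)^i\varepsilon_0$, where $\varepsilon_0$ is a fair sign. It satisfies (10) with $\delta_l=0$ and $N_l=1$. Lemma 5.5(ii) gives

$$\tau_k\le C\sum_l2^{-l}\exp(-k2^{-l/a})\le Ck^{-a}.$$

Next, $\gamma_l(n)\le2^{-l(1/a-1)}+\min(1,2^l/n)$, with $0<1/a-1<1$. In Lemma 5.5(i), these two terms contribute at most $Cd^{1-1/a}$ and $Cd(\ln n)/n$ respectively. This proves the bound on $D_{n,d}$.

If $s$ is Lipschitz, then $\|s-s_d\|^2\le Cd^{-2}$. Take $d=\lceil n^{a/(4a-1)}\rceil$. Both $d^{-2}$ and $d^{2-1/a}/n$ are then of order $n^{-2a/(4a-1)}$. The term $d^2(\ln n)/n^2$ is of smaller order because $a>1/2$. ∎

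## 6 Appendix

The following signs have a past and a future that are almost independent, yet their long sums have a small variance.

**Lemma 6.1** *Let $0<\delta\le1/4$ and let $N$ be an integer with $\delta^2\ln N\ge8$. There is a stationary centered sequence of signs such that, for all $k\ge1$,*

$$\mathbb E(\varepsilon_1+\dots+\varepsilon_k)^2\le C(\delta k+k\wedge N),\qquad\chi^2\big((\varepsilon_i)_{i\le0},(\varepsilon_i)_{i\ge1}\big)\le\frac4{\delta\ln N}.$$

**Proof:** Let $(\zeta_i)$ be independent fair signs, and let $h=\sum_{j=1}^N1/j\ge\ln N$. Put $b_j=(1-2\delta)/(jh)$ for $1\le j\le N$, and $b_j=0$ otherwise. Let $w_i=\sum_jb_j\zeta_{i-j}$, and let $\bar w_i$ be $w_i$ clipped to $[-\delta,\delta]$. Given $\zeta$, draw independent signs $\varepsilon_i$ with means

$$\mu_i=(1-2\delta)\zeta_i-\bar w_i,\qquad\text{so that}\quad1-3\delta\le|\mu_i|\le1-\delta .$$

The sequence is stationary, and it is centered by symmetry.

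*Variance.* Since $\sum_jb_j=1-2\delta$,

$$\varepsilon_i=(\varepsilon_i-\mu_i)+\sum_jb_j(\zeta_i-\zeta_{i-j})+(w_i-\bar w_i).$$

We sum each part over $1\le i\le k$. The first terms are orthogonal, with variance at most $6\delta$. For the second part, $\sum_{i\le k}(\zeta_i-\zeta_{i-j})$ has variance $2(k\wedge j)\le2(k\wedge N)$, and $\sum_jb_j\le1$.

The third terms are centered, bounded by 1, and independent at lags $N$ or more. As $\sum_jb_j^2\le2/h^2$, Hoeffding's inequality bounds their variance by

$$\mathbb P(|w_i|>\delta)\le2e^{-\delta^2h^2/4}\le2N^{-2}.$$

Their sum thus has variance at most $4k/N\le\delta k$. This proves the first bound.

*Dependence.* Let $P_z$ be the law of $(\zeta_i,\varepsilon_i)_{i\ge1}$ given $(\zeta_{-j})_{j\ge0}=z$. Given $z$, these variables are independent of $(\varepsilon_i)_{i\le0}$. By data processing and convexity, the divergence to be bounded, denoted by $\chi^2$, is at most the mean chi-square divergence of $P_z$ from $P_{z'}$. Here $z$ and $z'$ are independent sequences of fair signs.

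Let $\mathsf B=(b_{i+j})_{i\ge1,j\ge0}$. Its squared Hilbert–Schmidt norm is $\sum_jjb_j^2\le1/h$. Given $(\zeta_i)_{i\ge1}$, the means $\mu_i,\mu_i'$ of $\varepsilon_i$ under $P_z,P_{z'}$ differ by at most $|(\mathsf B(z-z'))_i|$. The divergence between the corresponding laws of $\varepsilon_i$ is

$$\frac{(\mu_i-\mu_i')^2}{1-\mu_i'^2}\le\frac{(\mu_i-\mu_i')^2}\delta .$$

Let $g$ be a standard Gaussian vector. Using $\mathbb Ee^{\langle\theta,z-z'\rangle}\le e^{\|\theta\|^2}$, we obtain

$$1+\chi^2\le\mathbb E\,e^{\|\mathsf B(z-z')\|^2/\delta}=\mathbb E\,e^{\sqrt{2/\delta}\,\langle\mathsf B^Tg,\,z-z'\rangle}\le\mathbb E\,e^{2\|\mathsf B^Tg\|^2/\delta}\le\Big(1-\frac4{\delta h}\Big)^{-1/2}.$$

Since $4/(\delta h)\le1/2$, the right side is at most $1+4/(\delta h)$. ∎
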